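# Adaptive Layered Histograms with Error Logarithmic in the Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-server protocol of Anderson et al. lets an analyst refine a differentially private histogram one attribute at a time. Its noise grows linearly with the number $\lambda$ of layers, and standard composition lowers this only to $\sqrt\lambda$. We give a protocol, secure against one semi-honest server out of three, in which the count for any given key and layer has expected error $O(\epsilon^{-1}\log C\cdot\log 2\lambda)$. This holds even if each refinement is chosen after seeing the earlier counts. Here $\epsilon\le1$, and the number $C$ of reports is at least $\lambda$ and at least the pruning threshold. For $\ell$-bit keys, that threshold is $O(\epsilon^{-1}\log(\ell/\delta))$ and the servers exchange $O(\ell C\log C)$ bits. Under mild conditions on $\epsilon$ and $\delta$, we prove lower bounds that match the precise form of our error bounds and, for one-bit attributes, our threshold.

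## 1 Introduction

An advertiser who measures a campaign rarely stops at one histogram. It may split conversions by region, then split one region by device and another by ad category, deciding each step from the numbers it has just seen. A private measurement system should support this without going back to the browsers.

Anderson, Chase, Durak, Ghosh, Laine and Weng [1] support it with their Bucketization protocol. Each client secret shares one key made of several attributes. To answer a query from the analyst, called the *Reporting Origin*, three servers pad a bucket with dummy records, shuffle it and open one attribute. Theorem 2 of [1] shows that one such step is $(\epsilon,\delta)$-differentially private with $O(\epsilon^{-1}\log(1/\delta))$ dummies per bucket. For $\lambda$ layers the guarantee becomes $((2\lambda-1)\epsilon,(2\lambda-1)\delta)$ [1, Appendix A.6]. At a fixed privacy budget, the error and the padding therefore grow at least linearly with $\lambda$.

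We show that a report need not pay at every layer. It only has to pay when its bucket shrinks by a constant factor, which happens $O(\log C)$ times.

### 1.1 Related Work

The protocol of [1] was later developed into Precio [2]. Other distributed protocols for large key spaces use distributed point functions [3], dummy records with public-key cryptography [4], or secure sorting [5]. They address how to compute a histogram, whereas our main concern is how much noise a hierarchy of histograms needs.

With a trusted curator and a tree *fixed in advance*, polylogarithmic error is known [6, 7]. We know of no published bound polylogarithmic in $\lambda$ and $C$ for a tree grown adaptively, even with a trusted curator. Section 5 compares these results and credits the techniques we borrow.

### 1.2 Overview

Let there be $C$ reports with $\ell$-bit keys and at most $\lambda$ layers. Put

$$h=\lceil\log C\rceil,\qquad \kappa=\min\{\lambda,h\},\qquad \gamma=2+\frac\lambda h,\qquad \sigma=\frac1\epsilon\sqrt{\kappa\cdot\min\{\kappa,\ln(1/\delta)\}}.$$

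Note that $\sigma\le h/\epsilon$ for every $\lambda$.

**Theorem 1.** *Let $0<\epsilon\le1$, $0<\delta\le1/2$ and $1\le\lambda\le\ell$. There are a threshold $t=O(\epsilon^{-1}\log(\ell/\delta))$ and a three-server protocol with the following properties for all $C\ge\max\{t,\lambda\}$.*

1. ***Privacy.*** *The joint view of an adaptive Reporting Origin and one semi-honest server is $(\epsilon,\delta)$-differentially private, with no computational assumption.*
2. ***Pruning.*** *When a bucket is split, every child with at least $t$ reports survives, and no empty child does.*
3. ***Adaptive queries.*** *Fix any query strategy, a key $x$, $w$ consecutive layers and $\beta\in(0,1)$. With probability at least $1-\beta$, all surviving buckets in these layers that contain $x$ have error $O(\sigma\log((w+\gamma)/\beta))$. Also, with probability at least $1-\beta$, all surviving buckets have error $O(\sigma\log(C/\beta))$.*
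4. ***Count-independent queries.*** *Suppose the queries depend only on which buckets survived, as in Algorithm 1 of [1]. Given the surviving buckets, each count is unbiased with standard deviation $O(\sigma\sqrt{\log\gamma})$.*
5. ***Communication.*** *Each client sends two $\ell$-bit shares. The servers exchange $O(\ell C\log C)$ bits in every execution.*

For $\lambda=1$ the error is $O(1/\epsilon)$, as in [1]. Section 6 gives the conditions under which parts 2–4 are optimal.

#### 1.2.1 Weighted Bucketization

We publish a *level* for every bucket, which gives its size up to a constant factor. The levels cost only $O(\epsilon)$ in total, because large buckets tolerate large noise. At most one child keeps the level of its parent, and we usually count that child by subtracting its siblings. The subtracted sets are combined in a binary tree, in which large sets sit near the root. The number of measurements containing any one report then telescopes to $O(\log C)$.

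#### 1.2.2 Security guarantees

We assume private channels and at most one semi-honest server. The Reporting Origin may choose its queries arbitrarily and may collude with that server. Unlike [1], we do not analyze a server that deviates from the protocol.

#### 1.2.3 Complexity

| Protocol | Error for one key and layer | Noise range or threshold | Server communication |
|---|---|---|---|
| Layered Bucketization [1] | $\lambda/\epsilon$ | $\lambda\log(\lambda/\delta)/\epsilon$ | $\lambda\ell C$, plus dummies |
| Gaussian noise in each layer | $\sqrt{\lambda\log(1/\delta)}/\epsilon$ | $\sqrt\lambda\log(\lambda/\delta)/\epsilon$ | $\lambda\ell C$, plus dummies |
| This work | $\sigma\log\gamma$ | $\log(\ell/\delta)/\epsilon$ | $\ell C\log C$ |

Table 1: Upper bounds up to constants, for adaptive queries and total budget $(\epsilon,\delta)$.

Our error bound is never larger than the other two, up to constants. Our communication can exceed that of [1] when $\lambda<\log C$. The improvement is asymptotic, and we have not optimized constants or rounds.

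## 2 Preliminaries

### 2.1 Notation

We write $\log$ for the base-2 logarithm, $\mathcal R$ for the Reporting Origin and $\mathcal S_1,\mathcal S_2,\mathcal S_3$ for the servers. A dataset is a list of $C$ keys in $\{0,1\}^\ell$, and $C$ is public. The bit positions are partitioned into attributes. For a set $B$ of keys, $n(B)$ is the number of reports in $B$.

The *root* is the bucket $\{0,1\}^\ell$. It has layer 0 and always survives. A *query*, announced to all servers, names a surviving unsplit bucket $B$ of layer less than $\lambda$, and an attribute not yet fixed in $B$. Fixing that attribute in all possible ways gives the children of $B$, one layer down. The answer lists the children that survive pruning, each with an estimate $\hat n$. The error of a bucket is $|\hat n-n|$.

The servers process an attribute one bit at a time. This creates a binary tree of *nodes* of depth at most $\ell$, in which the buckets are the nodes at attribute boundaries. Any two nodes are nested or disjoint.

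### 2.2 Secret Sharing and Oblivious Shuffling

We use the following standard fact [8]. Three servers can input bits to a linear secret sharing, evaluate Boolean circuits on shared bits, and open results, at $O(1)$ bits per input, gate and opening. The view of one semi-honest server can be simulated perfectly from its own inputs and the opened values. Any two servers can locally convert a sharing into an XOR sharing between themselves.

As in [1], a *secret permutation* of $m$ positions is $\pi=\pi_{13}\pi_{23}\pi_{12}$, where the factors are independent and uniform and only $\mathcal S_a,\mathcal S_b$ know $\pi_{ab}$. Setting it up costs $O(m\log m)$ bits. To apply it, each pair in turn converts to an XOR sharing, permutes its shares and inputs them afresh. This opens nothing and costs $O(1)$ bits per bit of the array. The same $\pi$ can be applied to several arrays.

### 2.3 Differential Privacy

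Two datasets are neighbors if they differ in one entry. An interactive protocol is $(\epsilon,\delta)$-DP if $\Pr_D[E]\le e^\epsilon\Pr_{D'}[E]+\delta$ for every adversary, all neighbors $D,D'$ and every event $E$ about the adversary's view. If $D$ and $D'$ differ in $m$ entries, iterating gives

$$\Pr\nolimits_D[E]\le e^{m\epsilon}\big(\Pr\nolimits_{D'}[E]+\delta/\epsilon\big).\tag{1}$$

For $s,\Lambda\ge1$, let $\mathsf{TLap}(s,\Lambda)$ be the distribution on the integers $|z|\le\lceil s\Lambda\rceil$ with mass proportional to $e^{-|z|/s}$. A *joint noise* with parameters $(s,\Lambda)$ is the sum of two independent such draws, one input by $\mathcal S_1$ and one by $\mathcal S_2$.

**Lemma 1.** *Let $z\sim\mathsf{TLap}(s,\Lambda)$. Then $\Pr[z=0]\le3/s$, and $z$ is an endpoint of its support with probability at most $6e^{-\Lambda}/s$. Moreover $\mathbb E\,e^{|z|/(2s)}\le2$ and $\mathbb E z^2\le8s^2$.*

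*Proof.* At least $s$ integers satisfy $|z|\le s$, so the normalizing constant is at least $s/e$. This gives the first two claims. Without truncation, the exponential moment is $\tanh(\frac1{2s})/\tanh(\frac1{4s})\le2$, and truncation lowers it. Finally, $z^2/(8s^2)\le e^{|z|/(2s)}-1$. □

## 3 Subroutines

We describe both subroutines as if a trusted party held the data. Section 4 removes that party.

### 3.1 Levels and Pruning

For $k\ge0$, set

$$\Lambda=\ln(32\ell/\delta),\qquad s_k=\frac{24}\epsilon\Big(\frac32\Big)^k,\qquad T_k=80s_k\Lambda,\qquad t=\lceil1.1T_0\rceil .$$

Then $\sum_k1/s_k=\epsilon/8$. Let $k^*$ be the least $k\ge0$ with $C\le1.5T_k$. We have $k^*\le2h$. Since $C\ge t$, we also have $T_{k^*}\le C$.

A *thread* of level $k$ is opened at a node and holds a secret joint noise $\rho$ with parameters $(s_k,\Lambda)$. To *test* a node $v$ in the thread, draw a fresh joint noise $\nu$ with the same parameters. The node *passes* if

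$$n(v)+\nu-\rho\ge T_k .$$

Only the outcome is published.

> **Subroutine $\Pi_{\mathsf{Level}}$.** The root has level $k^*$ and belongs to a thread of level $k^*$ opened at the root. When a surviving node is split on a bit, treat each of its two children $v$ as follows.
>
> 1. Test $v$ in the thread of its parent.
> 2. Whenever $v$ fails at a level $k>0$, open a thread of level $k-1$ at $v$ and test $v$ there.
> 3. If $v$ passes a test, it survives, belongs to that thread and takes its level. If it fails at level 0, it is pruned together with everything below it.

Call $v$ *$k$-large* if $n(v)\ge0.9T_k$.

**Lemma 2.** *The following hold in every execution on at most $C$ reports.*

1. *A node that passes at level $k$ is $k$-large. A node that fails at level $k$ has fewer than $1.1T_k$ reports.*
2. *The node at which a level-$k$ thread is opened has fewer than $1.65T_k$ reports and contains every node tested in the thread. Its $k$-large descendants form a chain.*
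3. *The nodes that fail in one thread are pairwise disjoint.*
4. *For each key $x$ and level $k$, at most one level-$k$ thread is opened at a node containing $x$.*

*Proof.* Part 1 holds because $|\nu-\rho|\le4\lceil s_k\Lambda\rceil\le T_k/10$. For part 2, the opening node is either the root or has failed at level $k+1$, and $1.1T_{k+1}=1.65T_k$. Two disjoint $k$-large nodes would hold at least $1.8T_k$ reports. Parts 3 and 4 hold because, once a node fails at some level, no node below it is tested at that level. □

Part 1 proves Theorem 1(2). A child bucket with at least $t$ reports cannot fail at level 0, and neither can a node above it. An empty node cannot pass.

### 3.2 Counting Along Segments

Let $g$ be the least power of two with $g\ge\max\{1,\lambda/h\}$. Then $g\le2\gamma$ and $\log g\le h$. Set

$$K=22\kappa,\qquad L=\ln(16/\delta),\qquad b=\frac8\epsilon\sqrt{K\min\{K,L\}}=\Theta(\sigma).$$

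To *measure* a set $P$ is to publish $\tilde n(P)$, the sum of $n(P)$ and a fresh joint noise with parameters $(b,\ln(16K/\delta))$.

A surviving child bucket is *heavy* if it has the same level as its parent bucket, and *light* otherwise. By Lemma 2, a bucket has at most one heavy child. A surviving bucket is a *head* if it is light or its layer is a multiple of $g$. In particular, the root is a head.

The surviving buckets split into *segments* $B_0\supset B_1\supset\dots\supset B_p$ with $p<g$. Here $B_0$ is a head, and each later $B_i$ is the heavy child of $B_{i-1}$ and is not a head. The *pieces* of the segment are $P_i=B_{i-1}\setminus B_i$.

> **Subroutine $\Pi_{\mathsf{Count}}$.** When a head $B_0$ appears, measure it and set $\hat n(B_0)=\tilde n(B_0)$ and $e_0=0$. When a later bucket $B_i$ of a level-$k$ segment appears, do the following.
>
> 1. Let $a_i$ be the sum of $T_{\mathrm{level}(B')}$ over the light children $B'$ of $B_{i-1}$. Let $\omega_i$ be the least power of two with $\omega_i\ge\max\{1,ga_i/T_k\}$.
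> 2. Assign to $P_i$ the first dyadic interval $I_i$ of length $\omega_i$ that starts at or after $e_{i-1}$. Write $I_i=[e_i-\omega_i,e_i)$.
> 3. Decompose $[0,e_i)$ into maximal dyadic intervals $J$. For each $J$ not used before in this segment, measure $P(J)=\bigcup_{u:\,I_u\subseteq J}P_u$.
> 4. Output $\hat n(B_i)=\tilde n(B_0)-\sum_J\tilde n(P(J))$.

Each of $I_1,\dots,I_i$ lies in exactly one $J$, so the sets $P(J)$ partition $B_0\setminus B_i$. Later intervals start at or after $e_i$, so a set $P(J)$ never changes once it is measured.

**Lemma 3.** *In every execution on at most $C$ reports, $e_i<16g$, and every key lies in at most $K$ measured sets.*

*Proof.* The light children along a segment are disjoint subsets of $B_0$. Lemma 2 gives $0.9\sum_ia_i<1.65T_k$, so $\sum_ia_i<2T_k$. Hence
$$\sum_i\omega_i\le\sum_i2(1+ga_i/T_k)\le6g.$$
The gap before $I_i$ is shorter than $\omega_i$, so $e_i\le12g$.

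Fix a key $x$. If $\lambda\le h$, then $g=1$, only heads are measured, and at most $\lambda+1\le K$ of them contain $x$.

Now let $\lambda>h$. The heads containing $x$ are the root, at most $k^*\le2h$ light buckets, and at most $\lambda/g\le h$ others. If $x\in P_i$, then $x\in P(J)$ only for dyadic $J$ with $I_i\subseteq J\subseteq[0,16g)$. There are $5+\log(g/\omega_i)$ such intervals. Consider the child of $B_{i-1}$ that contains $x$.

- If it is light with level $k'$, then $\omega_i\ge g(2/3)^{k-k'}$, so there are at most $6(k-k')$ intervals. The level drops along the path of $x$ sum to at most $k^*$, so these cases contribute at most $12h$ in total.
- If it is pruned, there are at most $5+\log g\le5+h$ intervals. This happens at most once.

The total is at most $16h+6\le K$. □

#### 3.2.1 Example

Suppose the first three pieces have widths $1,4,1$. They receive the intervals $[0,1)$, $[4,8)$ and $[8,9)$. The three estimates subtract the measurement of $[0,1)$, then that of $[0,8)$, then those of $[0,8)$ and $[8,9)$. The large piece $P_2$ skips the two lowest levels of the binary tree. This saving pays for the measurements that its reports will meet further down.

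## 4 Secure Bucketization for Layered Histograms

### 4.1 Protocol Description

Given shares of the exact counts, every test and measurement is a small circuit. It remains to compute the counts without reshuffling the keys at every split.

An array consists of *slots*, each holding a key and a flag that is 1 for a report and 0 for a dummy. Let $m_k=\lceil2T_k\rceil$. The nodes belonging to one thread form a path, and they share one array.

> **Protocol $\Pi_{\mathsf{Layered}}$.**
>
> **Input.** Clients send XOR shares of their keys to $\mathcal S_1$ and $\mathcal S_2$, who input them. The servers pad the reports with dummies to $m_{k^*}$ slots and run Setup for the thread of the root.
>
> **Setup.** Given $m_k$ *main* slots for a level-$k$ thread, append $3m_k$ *spare* dummy slots. Draw a secret permutation $\pi$ and store a permuted copy of the whole array. Also keep the unpermuted array, and a shared bit vector marking the reports in the thread's current node. Initially this is the vector of flags.
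>
> **Splitting a node on a bit.**
> 1. From the marking vector and that bit of each key, compute shared marking vectors and counts for the two children.
> 2. Run $\Pi_{\mathsf{Level}}$, opening only the test outcomes. A child that stays in the thread becomes its current node.
> 3. For each child $v$ that survives at a level $k'<k$, reserve the next $m_{k'}$ unused spare slots. Form a shared mask that selects the reports in $v$ and the first $m_{k'}-n(v)$ reserved slots.
> 4. Apply $\pi$ to this mask and open it. Run Setup for the thread of $v$ on the $m_{k'}$ indicated slots of the permuted copy.
>
> **Answering a query.** Split the bucket, and then its surviving descendants, on the successive bits of the attribute. Run $\Pi_{\mathsf{Count}}$ on the surviving child buckets, opening only the measurements.

By Lemma 2, $n(v)\le m_{k'}$ in step 3. The children extracted from one array are disjoint, and each is large for its level. They therefore reserve at most $3\sum T_{k'}\le6T_k\le3m_k$ spare slots, so the spares never run out.

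### 4.2 Complexity

We prove Theorem 1(5). A surviving node of level $k$ has $\Theta(T_k)$ reports.

*Splits.* Marking, counting, and permuting and opening masks cost $O(T_k)$ bits per split. The at most $2(k+1)$ tests cost $O((k+1)\log T_k)=O(T_k)$ bits. Nodes of equal depth are disjoint, so all splits together cost $O(\ell C)$.

*Arrays.* Setup costs $O(\ell+h)$ bits per slot. This includes drawing $\pi$ and the comparisons that select the reserved slots. A report enters at most $1+\min\{\ell,2h\}$ arrays, and each array has size proportional to its number of reports. The total is $O(C(\ell+h)\min\{\ell,h\})=O(\ell Ch)$.

*Measurements.* There are $O(\lambda C/T_0)$ surviving buckets, and each causes at most $5+\log g=O(T_0)$ measurements. The pieces in $P(J)$ are consecutive, so $n(P(J))$ is zero or the difference of two stored counts. Since $C\ge t$, all numbers have $O(h)$ bits. The total is $O(\lambda Ch)$. □

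### 4.3 Privacy Analysis

The opened masks are uniformly random disjoint sets of public sizes, so they reveal nothing. We prove this in Appendix A.1.

For differential privacy, one report can be hidden by changing two noise values per level and at most $K$ measurement noises, each by one. Neither number depends on how long a thread lasts. Appendix A.2 gives the proof of Theorem 1(1).

As in [1], any two $\ell$-bit shares define a valid key. A malicious client can therefore only choose its own report.

## 5 Existing Proposals

### 5.1 Trees Fixed in Advance

Ghazi et al. [6] show that additive error of order $\sqrt\lambda$ is optimal at fixed $\epsilon,\delta$ when the number of reports is unbounded. They obtain $O(\epsilon^{-1}\log(\lambda/\delta))$ by also allowing a constant relative error. They also note that a reduction to threshold queries gives error $O_{\epsilon,\delta}(\log^{2.5}C)$, up to iterated logarithms of the domain size. That reduction needs an ordering of the leaves in advance.

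Bernardini et al. [7] combine heavy paths with the binary tree mechanism [9, 10]. Their error depends on the logarithm of the size of a public tree, which is $\Theta(\ell)$ for the full tree of keys. Recent work [11, 12, 13] sharpens the detection of heavy nodes in a fixed tree.

Our levels use the idea from [6] of geometric thresholds with geometric budgets and the sparse vector technique [14]. Their classification runs from the leaves upward, while ours must run downward. Our counter builds on [7], but its heavy paths come from private data and are found online. Weighting the pieces so that costs telescope is the device used in the dynamic trees of Sleator and Tarjan [15]. Reading fresh dummies from a once-shuffled array comes from square-root oblivious RAM [16].

### 5.2 Adaptive Queries

Bun, Steinke and Ullman [17] answer adaptive threshold queries on a fixed order. In our setting, no such order is known in advance.

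Nikolov, Tang and Ullman [18] answer online linear queries with error close to the offline optimum, and Nikolov and Tang [19] take up the adaptive case. The accuracy guarantee of [18] is for non-adaptive queries, and its competitive ratio involves the logarithm of the universe size, which here is $\ell\ge\lambda$.

## 6 Accuracy Evaluation

Appendix A.3 proves parts 3 and 4 of Theorem 1. The following lower bounds hold even for a trusted curator. In both, keys consist of $\lambda$ one-bit attributes, $C$ exceeds an absolute constant, and

$$\lambda\le C,\qquad C^{-1/4}\le\epsilon\le1,\qquad0<\delta\le10^{-4}\epsilon^2.\tag{2}$$

**Theorem 2.** *Assume (2). Let an $(\epsilon,\delta)$-DP algorithm output an estimate of the count of every prefix.*

1. *On some dataset, some prefix with at least $\sqrt C$ reports has root mean squared error $\Omega(\sigma\sqrt{\log\gamma})$.*
2. *On some dataset, some key has a set of at most $\gamma$ consecutive prefixes, each with at least $\sqrt C$ reports, whose largest error has expectation $\Omega(\sigma\log\gamma)$.*

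Suppose also that $t\le\sqrt C$, so that our protocol never prunes these prefixes. Then Theorem 1(4) is optimal up to a constant in all of $C,\lambda,\epsilon,\delta$. So is the expected error given by Theorem 1(3) for $\lfloor\gamma\rfloor$ consecutive layers. The expected maximum error along a whole path is optimal when $\lambda\ge h^2$, and the expected maximum over all buckets is optimal when $\lambda=C^{\Omega(1)}$.

**Theorem 3.** *Assume (2) and $\delta\le\epsilon/(5\log2\lambda)$. Let an $(\epsilon,\delta)$-DP protocol receive its queries one at a time and satisfy Theorem 1(2) with a threshold $t\le C$. Then $t=\Omega(\epsilon^{-1}\log(\lambda/\delta))$.*

In particular, the doubly logarithmic dependence on depth that [12] achieves for fixed trees is not available here.

The proof of Theorem 2 (Appendix A.4) follows the approach to continual counting of Bairaktari, Dahl and Larsen [20] and Harrison and Leeman [21], which relates the error to a telescoping sum over dyadic intervals. We apply it to nested counters to obtain the joint dependence on $C$, $\lambda$ and $\delta$. Locating a planted change by comparing siblings appears in [6], and averaging over datasets to remove their influence on the noise goes back to [22]. The proof of Theorem 3 (Appendix A.5) adapts the window argument of Cohen et al. [23] to a curator who sees all the data in advance.

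## 7 Conclusions

With semi-honest servers, an adaptive hierarchy of histograms can be measured with error and threshold logarithmic in its depth. We leave open security against a deviating server and practical constants. For a single key and layer under fully adaptive queries, a gap also remains between $\sigma\sqrt{\log\gamma}$ and $\sigma\log\gamma$.

## A Appendix

### A.1 Privacy of the Opened Masks

The *transcript* is the sequence of queries, test outcomes and measurements.

**Lemma 4.** *The joint view of $\mathcal R$ and one semi-honest server can be simulated perfectly, step by step, from the transcript and their own coins.*

*Proof.* By Section 2.2, it suffices to simulate the opened masks. For the analysis, give each report and each dummy slot a distinct name that moves with it. The set of names in an array, and the set selected by a mask, are determined by the dataset and the transcript so far. The masks of one array select disjoint sets of public sizes.

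For each array, consider the bijection from its names to the positions of its permuted copy. One factor of $\pi$ is fresh and unknown to the corrupted server. So this bijection is uniform, and independent of everything earlier and of the factors that the server knows.

Tests and measurements depend only on counts and noise, and queries depend only on the view. Now condition on the dataset, the noise drawn so far and the view so far. By induction, the bijections remain independent and uniform, subject to mapping each earlier selected set to its opened positions.

The next opened mask is therefore a uniform set of $m_{k'}$ positions among those not yet indicated in that array. The simulator samples such a set. □

### A.2 Differential Privacy of $\Pi_{\mathsf{Layered}}$

*Proof of Theorem 1(1).* By Lemma 4, we may assume that the adversary interacts with the subroutines of Section 3. At least one of $\mathcal S_1,\mathcal S_2$ is honest. Fix all coins except that server's noise draws. Each query is then a function of the preceding transcript. Below, changing a joint noise means changing its honest draw.

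Let $D^+$ have $C$ reports, and let $D^-$ be $D^+$ with one report $x$ deleted. Run the subroutines on both with the same parameters, so that Lemmas 2 and 3 apply to both. For either ordering $(D,D')$ of this pair, we show that every set $E$ of transcripts satisfies

$$\Pr\nolimits_D[E]\le e^{\epsilon/2}\Pr\nolimits_{D'}[E]+3\delta/16.\tag{3}$$

Replacing a report is a deletion followed by an insertion, and $3(1+e^{1/2})/16<1$. So (3) implies the theorem.

**Shifting the noise.** Take an execution on $D$ with transcript $\tau$. We change its noise so that $D'$ produces $\tau$. Assume for now that the changed draws stay in their supports.

For each measured set containing $x$, shift its noise by one to cancel the change in its count. A thread opened at a node not containing $x$ sees the same counts on both datasets and needs no change. By Lemma 2(4), at most one thread per level remains. For such a thread, of level $k$, there are two cases.

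- *From $D^-$ to $D^+$.* Passed tests still pass, and tests of nodes not containing $x$ are unaffected. By Lemma 2(3), at most one failing node contains $x$. Lower its $\nu$ by one, so that it still fails.
- *From $D^+$ to $D^-$.* Lower $\rho$ by one, so that passed tests still pass. A node that is not $k$-large in $D^+$ is not $k$-large in $D^-$, and it fails by Lemma 2(1). By Lemma 2(2) and (3), at most one failing node is $k$-large in $D^+$. Lower its $\nu$ by one, so that it still fails.

By induction over the steps, $D'$ with the shifted noise produces $\tau$. The shift depends only on $\tau$, $D$ and $D'$. It is therefore injective on the executions with transcript $\tau$.

**Staying in the supports.** From $D^-$ to $D^+$, watch the $\nu$ of every test of a node containing $x$. From $D^+$ to $D^-$, watch $\rho$ and the $\nu$ of every $k$-large tested node, in each level-$k$ thread opened at a node containing $x$.

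In both cases the nodes concerned at one level form a chain, so at most $\ell+1\le2\ell$ draws per level are watched. They include all shifted test noises. Whether a draw is watched is determined before it is made. By Lemma 1, the probability that some watched draw is an endpoint is at most

$$\sum_k2\ell\cdot\frac{6e^{-\Lambda}}{s_k}\le\frac\delta{16}.$$

At most $K$ measurement draws are shifted, and these too are identified before they are made. The probability that one is an endpoint is at most $K\cdot6\delta/(16Kb)\le\delta/16$.

**The likelihood ratio.** Consider the logarithm of the probability of the original draws divided by that of the shifted draws. The test noises contribute at most $\sum_k2/s_k=\epsilon/4$.

A measurement draw $z$ contributes $(|z\pm1|-|z|)/b\in\{-1/b,1/b\}$. By symmetry and Lemma 1, the conditional mean of this term is $\Pr[z=0]/b\le3/b^2$. If $K\le L$, these terms sum to at most $K/b=\epsilon/8$. If $K>L$, the Azuma–Hoeffding inequality shows that, except with probability $e^{-L}=\delta/16$, they sum to at most

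$$\frac{3K}{b^2}+\frac{\sqrt{2KL}}b=\frac{3\epsilon^2}{64L}+\frac{\sqrt2\,\epsilon}8\le\frac\epsilon4 .$$

Thus, outside an event of probability $3\delta/16$, the shift is valid and the ratio is at most $e^{\epsilon/2}$. Summing over these executions with $\tau\in E$ gives (3). □

### A.3 Accuracy of $\Pi_{\mathsf{Layered}}$

*Proof of Theorem 1(3) and (4).* Since $e_i<16g$, the difference $\hat n(B_i)-n(B_i)$ is a signed sum of at most $5+\log g$ joint noises, that is, of at most $10+2\log g$ draws.

If the queries are count-independent, the buckets and their levels are independent of the measurement noise. Given the buckets and levels, the draws are independent and symmetric. By Lemma 1 the variance is at most $8b^2(10+2\log g)=O(\sigma^2\log\gamma)$. This proves part 4.

For part 3, imagine that when a head appears we draw its noise together with one noise for each dyadic subinterval of $[0,16g)$. Each stays hidden until it is used, so the distribution of the execution is unchanged. Whatever $\mathcal R$ does afterwards, every error in this segment is the absolute value of one of $16g$ fixed sums, indexed by $e_i$. By Lemma 1, Markov's inequality and a union bound, one of these exceeds $a$ with probability at most

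$$16g\cdot2^{10+2\log g}e^{-a/(2b)}=2^{14}g^3e^{-a/(2b)} .$$

A bucket containing $x$ in the given $w$ layers has a head that also contains $x$ and lies in one of at most $w+g$ fixed layers. Each layer has at most one such head. Taking $a=2b\ln(2^{14}g^3(w+g)/\beta)$ proves the first claim.

Every surviving bucket contains a reported key. A union bound over these at most $C$ keys, with $w=\lambda+1$, proves the second. □

### A.4 Lower Bound on the Error

*Proof of Theorem 2.* Let $W=\lceil\sqrt C\rceil$. We may assume $h\ge10^6$.

If $\kappa<10^6$, then $\lambda<10^6$, and both claims ask for $\Omega(1/\epsilon)$. Put $m=\lceil1/\epsilon\rceil$. Take two datasets that differ in $m$ entries and have $W$ and $W+m$ copies of one key. If the expected error at that key were below $m/100$ on both, Markov's inequality and (1) would give $0.98\le e^2(0.02+10^{-4})$, which is false. From now on, assume $\kappa\ge10^6$.

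**The keys.** Set

$$r=\max\{1,\lfloor\tfrac18\log(\lambda/h)\rfloor\},\qquad q=\lfloor\kappa/(4r)\rfloor,\qquad d=qr,\qquad N=d-1 .$$

If $r>1$, then $\kappa=h$, $r\le h/8$ and $2^r\le\lambda/h$. In all cases it follows that

$$r=\Theta(\log\gamma),\qquad2^r\le\gamma,\qquad\kappa/8\le d\le\kappa/4,\qquad1+q2^r\le\lambda .$$

Read $i\in\{0,1\}^d$ as $q$ digits in $[0,2^r)$, most significant bit first. Encode a digit $a$ as the string $1^a0$. Let $x_i$ consist of a 1, followed by the encodings of the digits of $i$, padded with zeros to length $\lambda$.

For a sequence $u$ of fewer than $q$ digits and for $a\in[0,2^r)$, let $p(u,a)$ consist of a 1, the encodings of $u$, and $1^a$. Then $p(u,a)$ is a prefix of $x_i$ exactly when $i$ begins with $u$ and its next digit is at least $a$. For fixed $u$, the strings $p(u,a)$ are $2^r$ consecutive prefixes of one key. All vectors below are indexed by the strings $p(u,a)$. Let $\chi_i$ be the indicator vector of the prefixes of $x_i$.

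**A random dataset.** Give the keys $x_i$ independent multiplicities, each uniform on $\{W,\dots,2W-1\}$. This uses at most $2^{h/4+1}W\le C/2$ reports. Set the other reports to $0^\lambda$, and list all reports in random order. Let $Y$ be the algorithm's output minus the true counts. Put

$$\Gamma=\min\{10^{-5}N,\tfrac18\ln(1/\delta)\}\ge1,\qquad m=\lceil\Gamma/\epsilon\rceil,\qquad\theta=m\sqrt{N/(3072\,\Gamma)}.$$

Then $m\epsilon\le2\Gamma$, $\theta\ge2m$ and $\theta=\Omega(\sigma)$. By (2), also $m\le W/100$.

Replace $m$ randomly chosen copies of $0^\lambda$ by $x_i$. The law of the dataset moves by $m/W$ in total variation. Hence the new output minus the *old* counts is within $m/W$ of $Y+m\chi_i$ in total variation. Applying (1) for each old dataset and averaging, we get, for every $i$ and every measurable set $S$,

$$\Pr[Y+m\chi_i\in S]\le e^{2\Gamma}\big(\Pr[Y\in S]+\delta/\epsilon\big)+0.01.\tag{4}$$

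**Local statistics.** Let $\phi$ be the mean for part 1 and the maximum for part 2. A binary string $v$ with $|v|<d$ consists of complete digits $u$ and a partial digit. The partial digit specifies a dyadic interval $J\subseteq[0,2^r)$ with $|J|\ge2$. Let $J^-$ and $J^+$ be the first and last $\lceil|J|/4\rceil$ points of $J$, and define

$$c_v(y)=\phi\big(y_{p(u,a)}:a\in J^-\big)-\phi\big(y_{p(u,a)}:a\in J^+\big).$$

The function $\phi$ is monotone and commutes with adding a constant. So the change $c_v(y+m\chi_i)-c_v(y)$ has the following properties for every $y$.

- It is 0 if $v$ is not a prefix of $i$, since $\chi_i$ is then constant on $J$.
- It lies in $[0,m]$ if $v$ is a prefix of $i$.
- It equals $m$ if, in addition, the digit of $i$ after $u$ lies in $[\max J^-,\min J^+)$. This holds for at least half of the extensions $i$ of $v$.

We next bound these statistics by the error. Fix $u$. Let $J_0\supset\dots\supset J_r$ be the dyadic intervals containing an independent uniform digit, and let $\phi_j=\phi(Y_{p(u,a)}:a\in J_j)$. Define

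$$A=\max_u\sum_{j=0}^{r-1}\mathbb E|\phi_{j+1}-\phi_j| .$$

We may assume that the errors in the theorem are finite. For the mean, $(\phi_j)$ is a martingale given $Y$, so its increments are orthogonal and Cauchy–Schwarz applies. For the maximum, $(\phi_j)$ is nonincreasing and the sum telescopes. In the two cases, respectively,

$$A\le\sqrt r\,\max_{u,a}\big(\mathbb EY_{p(u,a)}^2\big)^{1/2},\qquad A\le2\max_u\mathbb E\max_a|Y_{p(u,a)}|.\tag{5}$$

Given $J_j=J$, each of $J^-$ and $J^+$ equals $J_{\min\{j+2,r\}}$ with probability at least $1/4$. By the triangle inequality, the corresponding $|c_v(Y)|$ is at most $4\,\mathbb E\big[|\phi_{\min\{j+2,r\}}-\phi_j|\;\big|\;Y,J_j=J\big]$.

From now on, let $i$ be uniform and independent of $Y$, and let $v_j$ be its prefix of length $j$. Summing the last bound over the $r$ levels of each of the $q$ digits gives

$$\sum_{j=0}^{d-1}\mathbb E|c_{v_j}(Y)|\le8qA.\tag{6}$$

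**The test.** Let $\bar v_j$ be $v_j$ with its last bit flipped, and let $\psi$ clip a real number to $[-\theta,\theta]$. Define

$$\xi_j(y,i)=c_{v_j}(y)-c_{\bar v_j}(y),\qquad F(y,i)=\sum_{j=1}^N\psi(\xi_j(y,i)).$$

For fixed $y$, the $j$-th term depends only on the first $j$ bits of $i$ and changes sign with the $j$-th bit. The terms are therefore martingale differences bounded by $\theta$. By Azuma's inequality, each of the events $F(Y,i)\ge mN/16$ and $F(Y,i)\le-mN/16$ has probability at most

$$\exp\big(-m^2N/(512\,\theta^2)\big)=e^{-6\Gamma}.$$

Suppose that $A\le N\theta/(64q)$. Both $v_j$ and $\bar v_j$ are uniform, so (6) and Markov's inequality give

$$\sum_{j=1}^N\Pr\big[|\xi_j(Y,i)|>\theta/2\big]\le32qA/\theta\le N/2 .$$

Let $G=F(Y+m\chi_i,i)-F(Y,i)$. Each of its $N$ terms lies in $[0,m]$. Condition on $Y$ and $v_j$ with $|\xi_j(Y,i)|\le\theta/2$. Since $m\le\theta/2$, the $j$-th term then equals $m$ with probability at least $1/2$. Hence $\mathbb EG\ge mN/4$. As $G\le mN$, this gives $\Pr[G\ge mN/8]\ge1/7$, and so

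$$\Pr\big[F(Y+m\chi_i,i)\ge mN/16\big]\ge\tfrac17-e^{-6\Gamma}>0.14 .$$

On the other hand, apply (4) to $S=\{y:F(y,i)\ge mN/16\}$ and average over $i$. The same probability is at most

$$e^{-4\Gamma}+\delta^{3/4}/\epsilon+0.01<0.03 .$$

This contradiction shows that $A>N\theta/(64q)=\Omega(r\sigma)$. By (5), both claims hold on average over the random dataset, and hence for some fixed dataset. Every prefix $p(u,a)$ has at least $W$ reports in it. □

### A.5 Lower Bound on the Threshold

*Proof of Theorem 3.* Compare a dataset in which a child of the root has $t$ reports with one in which it has none. By (1), $1\le e^{t\epsilon}\delta/\epsilon$, so $t\ge\ln(1/\delta)/(2\epsilon)$.

It remains to show that $t>um$ for $\lambda\ge16$, where $u=\lfloor\log_8(\lambda/2)\rfloor$ and $m=\lfloor1/\epsilon\rfloor$. By (2), $um\le C$. Suppose that $t\le um$.

A *schedule* gives each report a time in $\{1,\dots,\lambda\}$. Choose a uniform permutation $\pi$ of the attributes. A report with time $s$ has a single 1, in attribute $\pi(s)$. The Reporting Origin splits the all-zero bucket on $\pi(1),\pi(2),\dots$ in turn, so each report leaves that bucket at its scheduled time. Let $H$ be the first step at which the all-zero bucket is pruned.

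Suppose a group of $m$ reports moves from one time to an earlier time $s$, and no other report has either time. Two facts follow.

- The law of $H$ changes by at most what (1) allows, since (1) holds for each fixed $\pi$.
- $\Pr[H<s]$ does not change. Composing $\pi$ with the transposition of the two times shows that the dataset and $\pi(1),\dots,\pi(s-1)$ have the same joint law under both schedules.

Start with $u$ groups of $m$ reports at the times $8^u+1,\dots,8^u+u\le\lambda$, and all other reports at time 1. We move the groups one by one, while choosing nested windows $V_0\supset\dots\supset V_u$ with $|V_a|=8^{u-a}$. After $a$ moves, write

$$p_a=\Pr[H\in V_a],\qquad f_a=\Pr[H\le\max V_a].$$

Let $V_0=\{1,\dots,8^u\}$. Throughout $V_0$ the bucket holds $um\ge t$ reports, so $p_0=f_0=0$.

Given $V_a$, cut it into eight equal intervals. Among the last seven, let $V_{a+1}$ be one that contains $H$ with probability at most $p_a/7$. Move the next group to the time $\min V_{a+1}$, which no other report has. The two facts give

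$$p_{a+1}\le e\,(p_a/7+\delta/\epsilon),\qquad f_{a+1}\le f_a+p_{a+1}.$$

By induction $p_a\le5\delta/\epsilon$, and hence $f_u\le5u\delta/\epsilon<1$. But after the last move the bucket is empty at step $\max V_u$, so $f_u=1$. This contradiction proves $t>um$. □
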